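# The Cost of Reusing Training Examples in Sparse Online-to-Batch Conversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse online-to-batch conversion ends a stochastic optimization run with one composite gradient mapping. Zhang et al. (2014) showed that it preserves the optimal rate $G^2/(\lambda T)$ when its gradient is computed on held-out examples. We determine the worst-case rate when that gradient is computed on the training examples instead. We consider Lipschitz, smooth losses with a ridge term, Lipschitz regularizers, and suffix-averaged SGD with steps $1/(\lambda t)$ and least-norm subgradients, in unrestricted dimension. With condition number $\kappa\ge2$, reuse multiplies the rate by $\Theta(1+\min\{\kappa^2/T,\,T/\kappa\})$ for the $\ell_1$ norm and the group lasso. For general regularizers the factor is $\Theta(1+\min\{\kappa,\,T/\kappa\})$, and the $\ell_1/\ell_\infty$ norm attains it. If training uses proximal steps, the factor is $O(1)$. The proofs rest on a tight stability bound for $\ell_1$ subgradient steps, which lies between the known bounds for smooth and non-smooth losses. They also show that the $\ell_1$ penalty can make two passes of SGD overfit a smooth loss.

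## Introduction

Stochastic Composite Optimization is the problem

$$\min_{w}\ \phi(w)=F(w)+\Psi(w),\qquad F(w)=\mathbb E_z f(w,z),\tag{1}$$

where the distribution of $z$ is seen through $T$ independent examples and $\Psi$ promotes sparsity. Suppose that $f$ is $\lambda$-strongly convex and $L$-smooth, and that all subgradients have norm $O(G)$. The optimal excess risk is then of order

$$\varepsilon_T=\frac{G^2}{\lambda T}.$$

Averaged SGD attains this rate, but its output $\bar w$ is usually dense. Zhang et al. (2014) therefore return $\mathcal C(\bar w,g)$, where $g$ estimates $\nabla F(\bar w)$ and

$$\mathcal C(x,g)=\arg\min_w\ \langle g,w\rangle+\frac L2\|w-x\|^2+\Psi(w).\tag{2}$$

Their Algorithm 1 computes $g$ on held-out examples and keeps the rate $O(\varepsilon_T)$. They regard the withholding of examples as a drawback. Their Algorithm 2 avoids it by averaging the gradients recorded during training, although those were evaluated at other points.

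There is a more direct remedy: train on all the examples, and then evaluate their gradients at $\bar w$. This looks safe. The losses are smooth and strongly convex, the step $1/L$ is the standard one, and when all examples are reused the step cannot increase the training objective.

We show that it is not safe, and find its cost up to constants. The cost depends on the regularizer and on how SGD handles it. The table gives worst-case expected excess risks for $G=L=1$, in the setting made precise below.

| Training | Gradient in (2) | $\lambda=T^{-1/2}$ | $\lambda=T^{-2/3}$ |
|---|---|---|---|
| SGD, any $\Psi$ | held out or recorded | $O(T^{-1/2})$ | $O(T^{-1/3})$ |
| Proximal SGD, any $\Psi$ | recomputed | $O(T^{-1/2})$ | $O(T^{-1/3})$ |
| SGD, $\ell_1$ or group lasso | recomputed | $\Theta(T^{-1/2})$ | $\Theta(1)$ |
| SGD, $\ell_1/\ell_\infty$ | recomputed | $\Theta(1)$ | $\Theta(1)$ |

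The third row is our main result. Suffix-averaged SGD with an $\ell_1$ penalty is also the method behind the experiments of Zhang et al. on their Algorithm 1.

The lower bound uses the same effect that makes SGD dense. A coordinate that is exactly zero can stay at rest, but after an arbitrarily small disturbance the $\ell_1$ subgradient makes it oscillate. A smooth convex loss can turn this oscillation into a steady push on another coordinate, moving it by about $\sqrt{L/\lambda}$ times the amplitude. Many such pairs write a code of the training set into $\bar w$. The code barely affects the risk of $\bar w$, but it corrupts the training gradient there. Our upper bound shows that no smooth convex loss amplifies the oscillation by a larger order.

## Related Work

### Sparse Online-to-Batch Conversion

The conversion (2) is due to Zhang et al. (2014). The journal version (Zhang et al. 2017) adds a variant centered at an averaged iterate. Suffix averaging was analyzed by Rakhlin, Shamir, and Sridharan (2012). Duchi and Singer (2009) developed proximal SGD for the $\ell_1$ and mixed norms considered here.

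### Stability of SGD

Consider one pass over convex losses with step $\eta$. If the losses are smooth and $\eta\le2/L$, changing one example moves the iterates by $O(\eta G)$. Proximal steps preserve this bound (Hardt, Recht, and Singer 2016; Lei and Ying 2020). For non-smooth losses the tight bound is $\Theta(\eta G\sqrt T)$ (Bassily et al. 2020).

Only the second result applies to subgradient steps on a smooth loss plus the $\ell_1$ norm. In our setting the final step is $\eta=1/(\lambda T)$. We show that the correct order, averaged over the changed example, is $\eta G\sqrt{\eta LT}$ when $\eta L\le1$. To our knowledge both directions of this bound are new.

### Overfitting in Stochastic Convex Optimization

Feldman (2016) built losses from exponentially many nearly orthogonal directions on which empirical risk minimization fails, including smooth versions. Amir, Koren, and Livni (2021) and Livni (2024) showed that gradient descent can overfit. Koren et al. (2022) proved a generalization gap of order $1/(\lambda\sqrt T)$ for one-pass SGD on strongly convex losses. Vansover-Hager, Koren, and Livni (2025) showed that a second pass can destroy the population guarantee. These last two papers are the closest to ours.

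These lower bounds for gradient methods use non-smooth losses designed for the purpose. Our losses are smooth, and the only non-smooth term is a standard norm.

We borrow the plan of memorizing examples and then steering the iterates. We also use Feldman's family of directions, Livni's encoding of a sample in one coordinate, and, for $\ell_\infty$, the maximum function used by Bassily et al. The new ingredients are the $\ell_1$ amplifier and the potential that proves it optimal.

## Preliminary and Notation

Unmarked norms are Euclidean. Throughout,

$$f(w,z)=\frac\lambda2\|w\|^2+\ell(w,z),\qquad w\in\mathbb R^d,$$

where $\ell(\cdot,z)$ is convex, $G$-Lipschitz and $(L-\lambda)$-smooth. Ridge-regularized logistic regression with bounded features is an example. The regularizer $\Psi$ is convex and $G$-Lipschitz. We assume that $\kappa=L/\lambda\ge2$ and that $T\ge32$ is a multiple of $8$. We write $w_*$ for the minimizer of $\phi$, and $\mathcal E(w)=\phi(w)-\phi(w_*)$.

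Given a partition of the coordinates into $J$ groups and a weight $\beta\ge0$, the *group lasso* is $\beta\sum_j\|w^{(j)}\|_2$ and the *$\ell_1/\ell_\infty$ norm* is $\beta\sum_j\|w^{(j)}\|_\infty$. The Lipschitz condition reads $\beta\sqrt J\le G$. Singleton groups give the $\ell_1$ norm.

Starting from $w_1=0$, let

$$w_{t+1}=w_t-\frac{\nabla f(w_t,z_t)+p_t}{\lambda t},\qquad \bar w=\frac2T\sum_{t=T/2+1}^Tw_t.\tag{3}$$

In *SGD*, $p_t$ is the element of least norm in $\partial\Psi(w_t)$. For $\ell_1$ this is the usual convention $\operatorname{sgn}(0)=0$. In *proximal SGD*, $p_t\in\partial\Psi(w_{t+1})$. In both cases $u_t=\lambda(t-1)w_t$ satisfies

$$u_{t+1}=u_t-\nabla\ell(w_t,z_t)-p_t.\tag{4}$$

Hence $\|w_t\|\le2G/\lambda$. By their optimality conditions, $w_*$ and the output of Algorithm R below obey the same bound. On this ball, subgradients of $f+\Psi$ have norm at most $4G$. Our instances therefore meet the assumptions of Zhang et al. (2014) with the ball as domain, and projections are never active.

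The *worst-case risk* of a method is the supremum of its expected excess risk over dimensions, distributions, losses, and regularizers in the stated family. Implicit constants are absolute unless we say otherwise.

## Tight Rates for Conversion without Held-Out Examples

We study the following procedure. All proofs are in the appendix.

**Algorithm R** (conversion with recomputed gradients)

1. **Input:** examples $z_1,\dots,z_T$ and a fixed set $I\subseteq\{1,\dots,T\}$ with $|I|\ge T/2$.
2. Compute $\bar w$ by SGD on all $T$ examples.
3. Compute $\hat g=\frac1{|I|}\sum_{i\in I}\nabla f(\bar w,z_i)$.
4. **Return** $\widetilde w=\mathcal C(\bar w,\hat g)$.

The results hold for every such $I$, including the whole sample and its second half.

### The $\ell_1$ Norm and the Group Lasso

**Theorem 1.** *For $\ell_1$ regularizers, and also for group lasso regularizers, the worst-case risk of Algorithm R is*

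$$\Theta\left(\frac{G^2}{\lambda T}\Big(1+\min\Big\{\frac{\kappa^2}{T},\frac T\kappa\Big\}\Big)\right).$$

*The lower bound is attained with the $\ell_1$ norm in dimension $O(T\log T)$.*

Reuse therefore costs only a constant factor when $\kappa\le\sqrt T$ or $\kappa\ge T$. The factor peaks at $\kappa=T^{2/3}$, where the rate becomes $G^2/(\lambda T^{2/3})$.

The threshold comes from stability. Let $\delta_i$ be the supremum of $\max_{T/2<t\le T}\|w_t-w_t'\|$ over two runs whose example sequences differ only in position $i$. Put $\bar\delta=\frac1T\sum_i\delta_i$.

**Theorem 2.** *SGD with an $\ell_1$ or group lasso regularizer satisfies*

$$\bar\delta\le\frac{16\,G\sqrt\kappa}{\lambda T}.$$

*For $\kappa\le T$, an $\ell_1$ instance attains this bound up to a constant. Proximal SGD satisfies $\bar\delta\le4(1+\kappa^{3/2}/T)\,G/(\lambda T)$ for every $\Psi$.*

The same instability affects SGD when no conversion is performed.

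**Theorem 3.** *Let $\kappa\le T$. Run (3) for two passes over $T/2$ independent examples, so that $z_{T/2+i}=z_i$, and return $\bar w$. For SGD with $\ell_1$ regularizers, the worst-case risk is*

$$\Omega\big(\varepsilon_T\min\{\kappa^2/T,\sqrt\kappa\}\big)\quad\text{and}\quad O(\varepsilon_T\sqrt\kappa).$$

*For proximal SGD with any $\Psi$, it is $O(\varepsilon_T(1+\kappa^{3/2}/T))$.*

The two bounds for SGD match when $\kappa\ge T^{2/3}$. At $\kappa=T^{2/3}$, proximal SGD has the optimal rate, while subgradient steps on the same penalty lose a factor $T^{1/3}$.

### General Regularizers

Theorem 1 of Zhang et al. allows any optimal training algorithm. The next theorem gives its sharp counterpart without held-out examples.

**Theorem 4.** *Replace step 2 of Algorithm R by any algorithm with $\mathbb E\,\mathcal E(\bar w)=O(\varepsilon_T)$. For every $\Psi$,*

$$\mathbb E\,\mathcal E(\widetilde w)=O\left(\frac{G^2}{\lambda T}\Big(1+\min\Big\{\kappa,\frac T\kappa\Big\}\Big)\right).$$

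*Algorithm R itself attains this order with an $\ell_1/\ell_\infty$ regularizer in dimension $O(T^2\log T)$.*

Two common penalties for group sparsity thus behave very differently. At $\kappa=\sqrt T$, reuse costs a constant factor for the group lasso and a factor $\sqrt T$ for $\ell_1/\ell_\infty$.

### Two Safe Ways to Use All Examples

The following bounds use standard tools, and we include them for comparison.

**Proposition 5.** *For every $\Psi$:*

*(a) Algorithm R with proximal SGD in step 2 has risk $O(\varepsilon_T)$.*

*(b) Run SGD and let $g^{\rm rec}=\frac2T\sum_{t>T/2}\nabla f(w_t,z_t)$. Then $\mathcal C(\bar w,g^{\rm rec})$ has risk $O(\varepsilon_T)$, and $\mathcal C(w_T,g^{\rm rec})$ has risk $O(\varepsilon_T\log T)$.*

Take $I$ to be the second half of the sample. Then $g^{\rm rec}$ and $\hat g$ use the same examples, and by Theorem 1 it can be polynomially better to leave the gradients at their old points.

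The point $\mathcal C(w_T,g^{\rm rec})$ is the output of Algorithm 2 of Zhang et al. with $\alpha=1/2$. In our setting, the $\lambda^{-2}$ dependence that they suspected to be loose can thus be replaced by $\lambda^{-1}\log T$.

## Conclusions

The hold-out in sparse online-to-batch conversion cannot simply be dropped, even for SGD on a smooth loss with an $\ell_1$ penalty. We have found the order of the resulting loss for every $\kappa\ge2$. Proximal training steps and recorded gradients both avoid it.

The lower bounds are worst-case constructions. They use exact arithmetic and the least-norm subgradient. We leave open the rate for the trace norm, and the gap in Theorem 3 when $\kappa<T^{2/3}$.

## Appendix A: Upper Bounds

### Three Lemmas

The first two lemmas are standard.

**Lemma 1.** *For all $x$ and $g$, $\ \mathcal E(\mathcal C(x,g))\le\mathcal E(x)+\|g-\nabla F(x)\|^2/(2L)$.*

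*Proof.* Let $x^+=\mathcal C(x,g)$. The objective in (2) is $L$-strongly convex, so

$$\langle g,x^+-x\rangle+L\|x^+-x\|^2+\Psi(x^+)\le\Psi(x).$$

With the smoothness of $F$, this gives

$$\phi(x^+)\le\phi(x)+\langle\nabla F(x)-g,x^+-x\rangle-\tfrac L2\|x^+-x\|^2.$$

Maximize the right side over $x^+-x$. ∎

**Lemma 2.** *Let $\Delta_t=\mathbb E[f(w_t,z_t)+\Psi(w_t)]-\phi(w_*)$. For SGD and proximal SGD, with one pass or with the two passes of Theorem 3,*

$$\frac2T\sum_{t>T/2}\Delta_t\le64\varepsilon_T.$$

*With one pass, $\Delta_t=\mathbb E\,\mathcal E(w_t)$, and hence $\mathbb E\,\mathcal E(\bar w)\le64\varepsilon_T$.*

*Proof.* Step $t$ has length at most $4G/(\lambda t)$. For either choice of $p_t$, it follows that

$$\langle p_t,w_t-w_*\rangle\ge\Psi(w_t)-\Psi(w_*)-\frac{8G^2}{\lambda t}.$$

Put $d_t=\mathbb E\|w_t-w_*\|^2$. Expanding the square in (3) and using the strong convexity of $f$ gives

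$$\Delta_t\le\frac\lambda2\big((t-1)d_t-td_{t+1}\big)+\frac{16G^2}{\lambda t}.\tag{5}$$

For $t\le T/2$ the example $z_t$ is independent of $w_t$, so $\Delta_t\ge\lambda d_t/2$. Therefore

$$t(t-1)d_{t+1}\le(t-1)(t-2)d_t+32G^2/\lambda^2.$$

Summing over $2\le t\le T/2$ yields $\frac T2d_{T/2+1}\le32G^2/\lambda^2$. Now sum (5) over $T/2<t\le T$. ∎

The next proof adapts the second-moment argument of Feldman and Vondrák (2018) to gradients.

**Lemma 3.** *Suppose that replacing $z_i$ changes $\nabla\ell(\bar w,z)$ by at most $\gamma_i$, for every $z$. Put $\bar\gamma=\frac1T\sum_i\gamma_i$. Then*

$$\mathbb E\|\hat g-\nabla F(\bar w)\|^2=O(G^2/T+\bar\gamma^2).$$

*Proof.* For a sample $S$, let

$$V(S,z)=\nabla\ell(\bar w(S),z)-\mathbb E_{z'}\nabla\ell(\bar w(S),z').$$

The error equals $|I|^{-1}\sum_{i\in I}V(S,z_i)$. Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$, and let $Y_i=\mathbb E_{z_i'}V(S^{(i)},z_i)$. Write $\mathbb E_i$ for integration over $z_i$. For $j\ne i$,

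$$\|Y_i\|\le2G,\quad \|Y_i-V(S,z_i)\|\le2\gamma_i,\quad \mathbb E_iY_i=0,\quad \|Y_i-\mathbb E_jY_i\|\le2\gamma_j.$$

The last two facts give

$$\mathbb E\langle Y_i,Y_j\rangle=\mathbb E\langle Y_i-\mathbb E_jY_i,\ Y_j-\mathbb E_iY_j\rangle\le4\gamma_i\gamma_j.$$

The root mean square error is thus at most $2G/\sqrt{|I|}+4|I|^{-1}\sum_{i\in I}\gamma_i$. Finally, $|I|\ge T/2$. ∎

Since $\gamma_i=\min\{L\delta_i,2G\}$ is always valid, the three lemmas give, for SGD and proximal SGD,

$$\mathbb E\,\mathcal E(\widetilde w)=O\big(\varepsilon_T+\bar\gamma^2/L\big).\tag{6}$$

### Proof of the Upper Bounds in Theorem 2

Take two runs that differ in position $i$. Put $D_t=u_t-u_t'$ and $e_t=\nabla\ell(w_t,z_t)-\nabla\ell(w_t',z_t')$. Then $\|e_t\|\le2G$, and $D_t=0$ for $t\le i$. For $t>i$ both runs use the same loss, so co-coercivity gives

$$\langle D_t,e_t\rangle\ge\frac{t-1}{\kappa}\|e_t\|^2.\tag{7}$$

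Also, $\|w_t-w_t'\|\le2\|D_t\|/(\lambda T)$ for $t>T/2$.

**Group lasso.** We first show that, for subgradients $p,p'$ of $\beta\|\cdot\|$ at $x,x'$,

$$\|(x-p)-(x'-p')\|\le\max\{\|x-x'\|,3\beta\}.\tag{8}$$

We may assume $\beta>0$. If $x\ne0$, then $x=\|x\|p/\beta$ and $\|p\|=\beta\ge\|p'\|$. Hence

$$\langle p-p',x\rangle\ge\frac{\|x\|}{2\beta}\|p-p'\|^2,$$

which also holds for $x=0$. Adding the symmetric inequality gives

$$\langle p-p',x-x'\rangle\ge\frac{\|x-x'\|}{2\beta}\|p-p'\|^2.$$

If $\|x-x'\|\ge\beta$, the step therefore does not increase the distance. Otherwise the new distance is at most $3\beta$. This proves (8).

We use a potential that ignores differences of that size:

$$\Phi(D)=\sum_j\big(\|D^{(j)}\|-3\beta\big)_+^2=\operatorname{dist}(D,\mathcal K)^2.$$

Here $\mathcal K$ is the product of the balls of radius $3\beta$, so its points have norm at most $3G$.

Fix $t>i$ and put $E=D_t-(p_t-p_t')$. By homogeneity, $\partial\Psi(w_t)=\partial\Psi(u_t)$. Applying (8) in each group gives $\Phi(E)\le\Phi(D_t)$. Let $\pi$ be the projection of $E$ onto $\mathcal K$. Since $D_{t+1}=E-e_t$,

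$$
\begin{aligned}
\Phi(D_{t+1})&\le\|E-\pi-e_t\|^2\\
&=\Phi(E)-2\langle D_t,e_t\rangle+2\langle p_t-p_t'+\pi,e_t\rangle+\|e_t\|^2\\
&\le\Phi(D_t)-\frac{2(t-1)}\kappa\|e_t\|^2+12G\|e_t\|\\
&\le\Phi(D_t)+\frac{18G^2\kappa}{t-1}.
\end{aligned}
$$

We have $p_i=p_i'$, so $\Phi(D_{i+1})\le4G^2$. With $\Lambda_i=\sum_{t=i}^T1/t$, it follows that

$$\|D_t\|\le3G+\sqrt{\Phi(D_t)}\le G\big(5+\sqrt{18\kappa\Lambda_i}\big).$$

Because $\sum_i\Lambda_i=T$, Jensen's inequality gives

$$\bar\delta\le\frac{2G}{\lambda T}\big(5+\sqrt{18\kappa}\big)\le\frac{16G\sqrt\kappa}{\lambda T}.$$

**Proximal SGD.** Monotonicity of $\partial\Psi$ gives $\|D_{t+1}\|\le\|D_t-e_t\|$. In particular, $\|D_{i+1}\|\le2G$. By (7), a later step increases $\|D_t\|^2$ by at most $4G^2$, and does not increase it once $t\ge\kappa$. Thus

$$\delta_i\le\frac{4G}{\lambda T}\quad(i\ge\kappa),\qquad \delta_i\le\frac{4G\sqrt\kappa}{\lambda T}\quad(i<\kappa).\tag{9}$$

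Averaging over $i$ completes the proof. ∎

### Proofs of the Remaining Upper Bounds

**Theorem 1.** By Theorem 2, $\bar\gamma\le\min\{16G\kappa^{3/2}/T,\,2G\}$. Substitute this in (6) and use $G^2/L=\varepsilon_TT/\kappa$. ∎

**Theorem 3.** Let $t=T/2+i$. The iterate $w_t$ has used $z_i$ exactly once. Let $w_t'$ be the iterate obtained by replacing that occurrence with an independent copy. It has the law of $w_t$ and is independent of $z_i$. Therefore

$$\mathbb E\,\mathcal E(w_t)-\Delta_t=\mathbb E[\ell(w_t',z_i)-\ell(w_t,z_i)]\le G\delta_i.$$

Lemma 2 and convexity give $\mathbb E\,\mathcal E(\bar w)\le64\varepsilon_T+2G\bar\delta$. Apply Theorem 2. ∎

**Theorem 4.** The error $e=\hat g-\nabla F(\bar w)$ has norm at most $2G$. It differs from the corresponding error at the fixed point $w_*$ by at most $2L\|\bar w-w_*\|$. Hence

$$\mathbb E\|e\|^2\le\min\big\{4G^2,\ 4G^2/T+16L\kappa\,\mathbb E\,\mathcal E(\bar w)\big\}.$$

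Apply Lemma 1. ∎

**Proposition 5.** For (a), use $\gamma_i\le2G$ when $i<\kappa$, and (9) otherwise. Then $\bar\gamma\le\min\{6G\kappa/T,2G\}$. Thus $\bar\gamma^2/L\le12\varepsilon_T$, and (6) applies.

For (b), smoothness, convexity and $-\nabla F(w_*)\in\partial\Psi(w_*)$ imply

$$\|\nabla F(w)-\nabla F(w_*)\|^2\le2L\,\mathcal E(w).$$

For $x\in\{\bar w,w_T\}$, split $g^{\rm rec}-\nabla F(x)$ into three terms:

- the average of the martingale differences $\nabla f(w_t,z_t)-\nabla F(w_t)$, with second moment at most $2G^2/T$;
- the average of $\nabla F(w_t)-\nabla F(w_*)$, with second moment at most $128L\varepsilon_T$ by Lemma 2;
- $\nabla F(w_*)-\nabla F(x)$, with second moment at most $2L\,\mathbb E\,\mathcal E(x)$.

Lemma 1 then bounds the risk by $4\,\mathbb E\,\mathcal E(x)+O(\varepsilon_T)$. For $x=\bar w$, use Lemma 2. For $x=w_T$, use Theorem 1 of Shamir and Zhang (2013). It states that SGD with steps $1/(\lambda t)$ on a $\lambda$-strongly convex objective, with stochastic subgradients of second moment at most $\Gamma^2$, has expected last-iterate error $O(\Gamma^2\log T/(\lambda T))$. Here $\Gamma=4G$. ∎

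## Appendix B: Lower Bounds

We take $G=\lambda=1$ and $L=\kappa$. The general case follows on replacing $\ell$ by $(G^2/\lambda)\ell(\lambda w/G,z)$, and likewise $\Psi$. This multiplies iterates by $G/\lambda$ and risks by $G^2/\lambda$. The letter $c$ denotes positive absolute constants.

First take $d=1$, $\beta=0$ and $\ell(w,z)=zw$, with $z$ a uniform sign. Then $-\widetilde w$ is a fixed convex combination of $z_1,\dots,z_T$, so

$$\mathbb E\,\mathcal E(\widetilde w)=\tfrac12\mathbb E\,\widetilde w^2\ge\frac1{2T}.\tag{10}$$

This settles the lower bounds of Theorems 1 and 4 for $\kappa>T$. From now on, $\kappa\le T$, $\mu=\kappa/8$ and $n\in\{T/2,\,3T/4\}$.

We use the one-sided Huber function

$$H_{\nu,M}(x)=\max_{0\le g\le M}\Big(gx-\frac{g^2}{2\nu}\Big).$$

It is nonnegative and convex, with derivative $\min\{\nu x_+,M\}$. For $x\ge0$ it is at least $\frac12\min\{\nu x^2,Mx\}$.

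### Amplifying a Small Disturbance

**Lemma 4.** *Let $\beta>0$, and let $(\diamond,q,R)$ be $(1,3,\sqrt\kappa)$ or $(\infty,3T,\sqrt T)$. There are a convex, $\mu$-smooth, $4\beta$-Lipschitz function $h$ on $\mathbb R^q$, a unit vector $r$ and a vector $b$ with the following properties. For $\theta\ge0$, start from $x_1=U_1=0$ and set*

$$U_{t+1}=U_t-\nabla h(x_t)-p(x_t)+\theta b\,\mathbf 1[t=n+1],\qquad x_{t+1}=U_{t+1}/t,\tag{11}$$

*where $p(x)$ is the least-norm subgradient of $\beta\|x\|_\diamond$. Let $\rho_t=\langle r,x_t\rangle$ for $t\le T$.*

*(a) The minimizer of $\frac12\|x\|^2+h(x)+\beta\|x\|_\diamond$ is orthogonal to $r$.*

*(b) If $\theta=0$, then every $\rho_t$ is zero.*

*(c) For all sufficiently small $\theta>0$, every $\rho_t$ is nonnegative, and $\bar\rho:=\frac2T\sum_{t>T/2}\rho_t\ge c\beta R/T$.*

*Proof for $\ell_1$.* Let $\nu=\kappa/32$, $\omega=1/(4\sqrt\kappa)$, $b=(1,0,0)$ and $r=(0,1,-1)/\sqrt2$. Define

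$$h(x)=H_{\nu,\beta}\big([x]_1-\omega[x]_2\big)+H_{\nu,\beta}\big(-[x]_1-\omega[x]_2\big)-\beta[x]_2-\beta[x]_3.$$

Its smoothness constant is at most $2\nu(1+\omega^2)\le\mu$, and its gradient has norm at most $\sqrt{11}\,\beta$. The function in (a) is nonnegative and vanishes at $0$, which proves (a).

Write $U_t=(P_t,Q_t,Q_t')$. We have $U_2=(0,\beta,\beta)$. By induction, for $t\ge2$ we have $Q_t\ge\beta$, $Q_t'=\beta$, and

$$
\begin{aligned}
P_{t+1}&=P_t-\operatorname{sgn}(P_t)(\beta+J_t)+\theta\,\mathbf 1[t=n+1],\\
Q_{t+1}&=Q_t+\omega J_t,\\
J_t&=\min\Big\{\beta,\ \frac{\nu}{t-1}\big(|P_t|-\omega Q_t\big)_+\Big\}.
\end{aligned}
$$

Thus $\rho_t\ge0$. If $\theta=0$, the state stays at $(0,\beta,\beta)$, which proves (b).

Let $0<\theta<\beta$, so that $P_{n+2}=\theta$. For $t>n$ we have $\nu/(t-1)\le2\nu/T<1$. If $t\ge n+2$ and $0<|P_t|<\beta$, then $J_t<|P_t|$, and so

$$|P_{t+1}|=\beta+J_t-|P_t|\in(0,\beta),\qquad |P_t|+|P_{t+1}|\ge\beta.$$

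The oscillation therefore persists. Moreover, $\sum_{t\le T}J_t\le\nu\beta$, which gives

$$\omega Q_t\le\beta(\omega+\omega^2\nu)\le\beta/4.$$

Among any two consecutive steps from $n+2$ on, one has $|P_t|\ge\beta/2$, and hence $J_t\ge\nu\beta/(4T)$. The steps $n+2,\dots,7T/8$ contain at least $T/32$ disjoint consecutive pairs. For $t>7T/8$, it follows that

$$Q_t-Q_t'\ge\omega\nu\beta/128=c\beta\sqrt\kappa.$$

These iterates make up a quarter of the average, which proves (c).

*Proof for $\ell_\infty$.* Let $\chi=4\beta/\sqrt q$, $h(x)=-\chi\langle\mathbf 1,x\rangle$ and $[b]_i=q-i$. Let $\sqrt{6T}\,r$ equal $-1$, $2$ and $-1$ on the three consecutive thirds of the coordinates. Then $r\perp\mathbf 1$. Also $r\perp b$, because $r$ is symmetric under reversal and $[b]_i+[b]_{q+1-i}$ is constant. The minimizer in (a) is a multiple of $\mathbf 1$ by symmetry, which proves (a).

At a positive multiple of $\mathbf 1$, the least-norm subgradient is $\beta\mathbf 1/q$. Without the disturbance, the coordinates of $U_t$ therefore stay equal and grow by at least $3\beta/\sqrt q$ per step. This proves (b). It also shows that $U_{n+2}=M\mathbf 1+\theta b$ for some $M>\beta$.

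Let $0<\theta<\beta/q$. By induction on $j\le T$,

$$U_{n+2+j}=(M+j\chi)\mathbf 1+\theta b-\beta\,\mathbf 1_{\{1,\dots,j\}}.$$

Indeed, all entries of this vector are positive, and entry $j+1$ is the unique largest. Hence $\langle r,U_{n+2+j}\rangle=j\beta/\sqrt{6T}$. For $t>7T/8$ we have $j=t-n-2\ge T/16$, which proves (c). ∎

### The Hard Instance

The instance records the first $n$ examples in one coordinate. It then disturbs a set of amplifiers that encodes those examples.

Let $z$ be uniform on $\{1,\dots,N\}$ with $N=T^2$. Any $T$ independent examples are distinct with probability at least $1/2$. Put

$$k=\lceil8T\ln N\rceil,\qquad m=2k,\qquad\beta=\frac1{16\sqrt m}.$$

The variable is $w=(s,v,X)$, where $s$ and $v$ are scalars and $X=(x^{(1)},\dots,x^{(m)})\in(\mathbb R^q)^m$. The regularizer is

$$\Psi(w)=\beta\Big(|s|+|v|+\sum_j\|x^{(j)}\|_\diamond\Big).$$

It is a $1$-Lipschitz $\ell_1$ or $\ell_1/\ell_\infty$ norm, and the dimension $qm+2$ is as claimed. Define $y\in\mathbb R^m$ by $[y]_j=\langle r,x^{(j)}\rangle$.

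**A code for sets of examples.** By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most an $e^{-k/8}$ fraction of $\{0,1\}^k$. Greedy selection gives at least $e^{k/8}\ge N^n$ words at mutual distance at least $k/4$. Append to each word its complement.

In this way each $n$-subset $B$ of $\{1,\dots,N\}$ receives a vector $\mathbf c_B\in\{0,1\}^m$ with $k$ ones, and $\langle\mathbf c_A,\mathbf c_B\rangle\le3k/4$ for $A\ne B$. The vectors $a_B=(\mathbf c_B-\frac34\mathbf 1)/\sqrt m$ satisfy

$$\|a_B\|\le1,\qquad\langle a_A,\mathbf c_A\rangle=\frac{\sqrt m}8,\qquad\langle a_B,\mathbf c_A\rangle\le0\quad(B\ne A).\tag{12}$$

**Recording the examples.** Choose $\xi_1,\dots,\xi_N\in(0,\beta)$ so that $\beta,\xi_1,\dots,\xi_N$ are linearly independent over $\mathbb Q$. The number

$$\sigma(z_1,\dots,z_t)=\frac1t\Big(\beta+\sum_{i\le t}\xi_{z_i}\Big)$$

determines $t$ and the multiset of examples. Let $\Sigma$ consist of $0$ and all these numbers for $1\le t\le T$. Let $\Delta_\Sigma>0$ be the smallest gap in this finite set.

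If $\sigma$ encodes a sequence of length $n$ whose entries are distinct and form the set $B$, let $b_\sigma\in(\mathbb R^q)^m$ have $j$-th block $[\mathbf c_B]_j\,b$. Otherwise let $b_\sigma=0$. For a small $\zeta>0$, define

$$\tau_0(w)=\zeta\max_{\sigma\in\Sigma}\Big\{\sigma s-\frac{\sigma^2}2-\zeta\langle b_\sigma,X\rangle\Big\},\qquad \tau(w)=\min_{w'}\Big\{\tau_0(w')+\frac\mu2\|w-w'\|^2\Big\}.$$

We choose $\zeta$ last. Constants in $O(\zeta)$ may depend on all other parameters of the instance, but not on the sample.

The Moreau envelope $\tau$ is convex, $\mu$-smooth, $O(\zeta)$-Lipschitz and independent of $v$. Its gradient at $w$ is a subgradient of $\tau_0$ at a point within $O(\zeta)$ of $w$. When $|s-\sigma|\le\Delta_\Sigma/4$, the quantity $\sigma s-\sigma^2/2$ exceeds its value at any other element of $\Sigma$ by at least $\Delta_\Sigma^2/4$. For small $\zeta$, therefore,

$$\|w\|\le2,\quad|s-\sigma|\le\Delta_\Sigma/8\quad\Longrightarrow\quad\nabla_X\tau(w)=-\zeta^2b_\sigma.\tag{13}$$

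**The loss.** For each $z$, let $\mathcal B_z$ be a family of $n$-subsets, to be specified below. Define the cone

$$K_z=\{(y,v):\ \langle a_B,y\rangle+v\le0\ \text{ for all }B\in\mathcal B_z\}.$$

With $H=H_{\mu,1/4}$, set

$$\ell(w,z)=-(\beta+\xi_z)s+\tau(w)+\sum_jh(x^{(j)})+H\big(\operatorname{dist}((y,v),K_z)\big)+H(-v).\tag{14}$$

The fourth term is the Moreau envelope of $\frac14\operatorname{dist}(\cdot,K_z)$, composed with a linear map of norm one. All five terms are convex. For small $\zeta$, their Lipschitz constants are at most $\frac18,\frac18,\frac14,\frac14,\frac14$. The four nonlinear terms are $\mu$-smooth, and $4\mu=\kappa/2\le\kappa-1$. The instance thus meets our assumptions.

**Lemma 5.** *The following hold for all sufficiently small $\zeta$.*

*(a) Suppose that $z_1,\dots,z_n$ are distinct and form the set $A$, and that $A\notin\mathcal B_{z_t}$ for all $t>n$. Then the SGD average $\bar w$ has $\bar v=0$ and $\bar y=\bar\rho\,\mathbf c_A$, where $\bar\rho\ge c\beta R/T$ does not depend on the sample. Moreover,*

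$$\operatorname{dist}((\bar y,0),K_z)\ge cR/T\quad\text{whenever }A\in\mathcal B_z.$$

*(b) For every $w$ with $\|w\|\le2$,*

$$\mathcal E(w)\ge H(-v)+\mathbb E_zH\big(\operatorname{dist}((y,v),K_z)\big)-O(\zeta).$$

*Proof.* (a) In (4), the $s$-coordinate of $u_t$ increases by

$$\beta+\xi_{z_t}-\beta\operatorname{sgn}(s_t)+O(\zeta),$$

which is positive for small $\zeta$. Thus $s_t>0$ for $t\ge2$, and $s_{t+1}=\sigma(z_1,\dots,z_t)+O(\zeta)$. Since $\|w_t\|\le2$, (13) applies at every step. It shows that $\tau$ acts on $X$ only at step $n+1$. At that step it adds $\zeta^2b$ to the blocks of $u_t$ with $[\mathbf c_A]_j=1$.

We claim that $v_t=0$ and that block $j$ follows (11) with $\theta=\zeta^2[\mathbf c_A]_j$. Suppose this holds up to time $t$. By Lemma 4, $y_t=\rho_t\mathbf c_A$, where $\rho_t\ge0$, and $\rho_t=0$ if $t\le n+1$. By (12) and the hypothesis, $(y_t,0)\in K_{z_t}$. The last two terms of (14) then have zero gradient. The least-norm subgradient of $|v|$ at $0$ is also zero. The claim follows at time $t+1$.

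Averaging gives $\bar y=\bar\rho\,\mathbf c_A$. If $A\in\mathcal B_z$, the constraint indexed by $A$ gives

$$\operatorname{dist}((\bar y,0),K_z)\ge\frac{\langle a_A,\bar y\rangle}{\sqrt2}=\frac{\bar\rho\sqrt m}{8\sqrt2}\ge\frac{cR}T.$$

(b) Write

$$\phi(w)=\phi_0(s,X)+\tau(w)+\tfrac12v^2+\beta|v|+H(-v)+\mathbb E_zH\big(\operatorname{dist}((y,v),K_z)\big).$$

The function $\phi_0$ separates over $s$ and the blocks, and does not depend on $\zeta$. Let $w^0$ be its minimizer, extended by $v=0$. By Lemma 4(a), $w^0$ has $y=0$. Hence $\phi(w_*)\le\phi(w^0)=\min\phi_0+\tau(w^0)$. Subtract this from $\phi(w)$, and use that $\tau$ is $O(\zeta)$-Lipschitz. ∎

### Proof of the Lower Bounds in Theorems 1 and 4

Take $n=3T/4$ and $\mathcal B_z=\{B:z\in B\}$. Condition on the event that all $T$ examples are distinct. Then $z_t\notin A$ for $t>n$, so Lemma 5(a) applies.

Outside $K_z$, the gradient of the distance to $K_z$ is a unit vector in the cone generated by the vectors $(a_B,1)$. Since $\|a_B\|\le1$, its last coordinate is at least $1/\sqrt2$. Thus $\partial_vf(\bar w,z)\ge0$ for every $z$, and

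$$\partial_vf(\bar w,z)\ge c\min\{1,\kappa R/T\}\qquad(z\in A).$$

At least half of the indices in $I$ are at most $n$. The $v$-coordinate of $\hat g$ therefore satisfies

$$c\min\{1,\kappa R/T\}\le\hat g_v\le1/4.$$

The coordinate $v$ is a group of its own, so (2) gives $\widetilde v=-(\hat g_v-\beta)_+/\kappa$. The point $-\widetilde v$ lies in the quadratic range of $H$. By Lemma 5(b),

$$\mathcal E(\widetilde w)\ge\frac{(\hat g_v-\beta)_+^2}{16\kappa}-O(\zeta)\ge\frac{\hat g_v^2}{32\kappa}-\frac{\beta^2}{16\kappa}-O(\zeta).$$

We have $\beta^2\le1/(256T)$. The conditioning event has probability at least $1/2$, and $\mathcal E\ge0$ outside it. For small $\zeta$, we obtain

$$\mathbb E\,\mathcal E(\widetilde w)\ge\frac cT\min\Big\{\frac T\kappa,\frac{\kappa R^2}T\Big\}-\frac1{4T}.$$

The worst-case risk is at least the average of this bound and (10). The choice $R^2=\kappa$ proves Theorem 1, and $R^2=T$ proves Theorem 4. ∎

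### Proof of the Lower Bound in Theorem 2

Use the same $\ell_1$ instance and a sequence of distinct examples. For $i\le n$, replace $z_i$ by an unused example. This changes $A$ to a different set $A'$. By Lemma 5(a),

$$\delta_i\ge\|\bar w-\bar w'\|\ge\bar\rho\,\|\mathbf c_A-\mathbf c_{A'}\|\ge\bar\rho\sqrt{k/2}\ge c\sqrt\kappa/T.$$

This holds for three quarters of the positions. ∎

### Proof of the Lower Bound in Theorem 3

Use the $\ell_1$ instance with $n=T/2$ and $\mathcal B_z=\{B:z\notin B\}$. With probability at least $1/2$, the $n$ examples are distinct. Every example of the second pass then belongs to $A$, so Lemma 5(a) applies.

A fresh example lies outside $A$ with probability at least $1/2$, and in that case $A\in\mathcal B_z$. For small $\zeta$, Lemma 5 gives

$$\mathbb E\,\mathcal E(\bar w)\ge\tfrac14H\big(c\sqrt\kappa/T\big)-O(\zeta)\ge\frac cT\min\Big\{\frac{\kappa^2}T,\sqrt\kappa\Big\}.\qquad∎$$
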